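# Tree Robust Region Graphs on Planar and Non-Planar Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

A region graph is *tree robust* if it reduces to the Bethe region graph of any spanning tree once the off-tree interactions are removed. Gelfand and Welling proposed this design principle for Generalized Belief Propagation (GBP) with loop regions and asked how it extends to larger regions. We bound the accuracy it permits on lattices, over all region graphs with complete inner regions and width $k$. Accuracy is the worst-case error per site in $\log Z$, at the optimum of the region-based free energy, for pairwise models with bounded alphabets and weak interactions. On the square grid, tree robust region graphs reach error $e^{-\Omega(\sqrt k)}$. On two stacked grids their optimal error is $k^{-2}$ up to logarithmic factors, although non-singular region graphs still reach $e^{-\Omega(\sqrt k)}$. In dimension $d\ge3$ it is $k^{-2/(d-1)}$ up to logarithmic factors. Join graphs already attain both polynomial rates. The lower bounds come from a topological obstruction: two cycles, neither of which can be opened before the other.

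## 1 Introduction

GBP [19] refines belief propagation by optimizing a Kikuchi free energy [9] over overlapping regions. Its cost is exponential in the width of the regions. In return, one hopes that the error falls quickly as the width grows. Whether it does depends on how the regions are chosen.

Several principles for this choice have been put forward. Join graphs [2] connect clusters through separators in two layers. Region pursuit [17] adds regions greedily. The structured region graphs (SRGs) of [18] come with reduction operators, which certify *non-singularity*: the absence of spurious fixed points when all factors are uniform. Gelfand and Welling [4] strengthened this to *tree robustness* (TR). They proved that the faces of a planar graph and the star basis of a complete graph are TR, and found experimentally that TR improves accuracy. Their criterion was taken up in later work on cycle-based inference [3, 10].

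The theory in [4] concerns loop regions, whose width is 3, and leaves general regions open. It is therefore natural to ask whether TR is compatible with high accuracy. For lattices, we show that the answer depends on planarity. The table gives the least worst-case error per site of a TR SRG with complete inner regions and width $k$, on a large lattice with weak pairwise interactions. Theorem 1 is the precise statement.

| Lattice | Least error of a TR SRG |
|---|---|
| square grid | at most $e^{-\Omega(\sqrt k)}$ |
| two stacked grids | $k^{-2}$, up to logarithms |
| dimension $d\ge3$ | $k^{-2/(d-1)}$, up to logarithms |

The first row rests on an extension of the planar theorem of [4] to large regions. In the other two rows the optimal rate is reached by a join graph, so TR constructions improve on join graphs by at most logarithmic factors. On two stacked grids, giving up TR while keeping non-singularity restores the rate of the first row.

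The main tool is Theorem 3, which applies to any graph. We view reductions as collapses of a complex. As long as a cycle is present, certain faces of the complex cannot be removed. We call them its *punctures*. If each of two cycles is closed by an edge in a puncture of the other, the reduction is stuck. A second layer gives a spanning tree enough room to create this situation.

We use several known ideas. Collapsible and Leray complexes go back to Wegner [16]. Lemma 2 adapts the minimal free resolution of an Alexander dual [11]. Punctures are related to the higher analogues of Dirac's separator theorem in [1]. Lemma 5 is an overlap theorem in the spirit of [7, 8], proved with a version of the havens of [15]. The accuracy estimate uses conditional entropy decompositions [6, 12]. Convergence of planar Kikuchi hierarchies, without the TR requirement, was studied in [14].

## 2 Structured Region Graphs and Tree Robustness

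Let $G=(V,E)$ be a connected graph with $N$ vertices. A *model* is a distribution

$$p(\mathbf x)=\frac1Z e^{\theta(\mathbf x)},\qquad \theta(\mathbf x)=\sum_v\theta_v(x_v)+\sum_{uv\in E}\theta_{uv}(x_u,x_v).$$

Each variable has at most $q$ states, $|\theta_{uv}|\le\beta$, and the $\theta_v$ are arbitrary real functions.

An SRG [18] is a directed acyclic graph of regions. Each region has a set of variables, containing those of its children, and a set of cliques. The regions containing a given variable form a connected subgraph. Regions without parents are *outer*, the others are *inner*, and each factor is assigned to an outer region. **Throughout, inner regions are complete**, meaning that all their variables form one clique. This covers ordinary region graphs, join graphs and the Loop-SRGs of [4].

The counting numbers are $\kappa_R=1-\sum_{A\in an(R)}\kappa_A$, where $an(R)$ is the set of ancestors of $R$. They are required to sum to 1 over the regions containing each variable. The approximation is

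$$\log\tilde Z=\max_b\Phi(b),\qquad \Phi(b)=\mathbb E_b\,\theta+\sum_R\kappa_RH(b_R),$$

where the belief of each child must be a marginal of the belief of each parent. The *error* of the SRG is the supremum of $|\log\tilde Z-\log Z|/N$ over all models.

DEFINITION 1. *An SRG has <u>width</u> at most $k$ if every outer region carries a chordal graph, with cliques of size at most $k$, in which each of its factors and children is a clique.*

This is the region-width of [17] plus one. An outer region may have many more than $k$ variables.

We recall the six reduction operators of [18].

- *Link-Death* deletes a link $R\to D$ when $R$ and $D$ stay joined through regions containing $D$.
- *Drop* deletes a region with one parent and gives its children to that parent.
- *Merge* unites a factorless parent with an identical child.
- *Grow/Shrink* changes the cliques of an outer region.
- *Factor-Move* passes a factor between outer regions through a common child containing its variables.
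- *Split* replaces a region $A\cup B\cup W$ by $A\cup W$, $B\cup W$ and their common child $W$. No factor, clique or child may meet both $A$ and $B$.

The first five, under the side conditions in [18], serve to rewrite $\Phi$ and its constraints without changing them, and we admit them only as such rewritings. Split replaces $H(ABW)$ by $H(AW)+H(BW)-H(W)$.

DEFINITION 2 ([4]). *An SRG is <u>tree exact</u> for a spanning tree $T$ if these operators turn it into the Bethe region graph of $T$ once the factors off $T$ are removed. It is <u>tree robust</u> if it is tree exact for every spanning tree.*

Write $[n]=\{1,\dots,n\}$. The *bilayer* is the lattice $[n]^2\times\{0,1\}$. We call the interactions *weak* if $\Delta\tanh\beta<1$, where $\Delta$ is the maximum degree of $G$.

THEOREM 1. *Fix $q\ge2$, $d\ge2$ and $\beta>0$, and suppose that the interactions are weak. There are constants $c,C>0$ such that the following hold for all $k\ge2$ and $n\ge Ck^2$.*

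*(a) On $[n]^2$, some TR SRG of width at most $k$ has error at most $Ce^{-c\sqrt k}$.*

*(b) On the bilayer ($d=2$) and on $[n]^d$ ($d\ge3$), the infimum $\varepsilon(k)$ of the errors of TR SRGs of width at most $k$ satisfies*

$$c\,k^{-2/(d-1)}\le\varepsilon(k)\le C\,k^{-2/(d-1)}\log^4k .$$

*The upper bound is attained by the free energy of a join graph. The lower bound holds for every $\beta>0$, and already for zero-field Ising models.*

*(c) On the bilayer, some non-singular SRG of width at most $k$ has error at most $Ce^{-c\sqrt k}$.*

The lower bound is proved in Section 6 and the upper bounds in Section 7.

## 3 Region Graphs and Collapsible Complexes

This section translates reductions into topology.

DEFINITION 3. *Take a simplex on the variables of each region. For each link $R\to D$, identify the simplex of $D$ with the corresponding face of the simplex of $R$. The result is the <u>complex</u> $K$ of the SRG.*

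The complex has one vertex per variable, but distinct faces $\sigma$ may have the same vertex set $V(\sigma)$. We allow this in all complexes. We regard $G$ as a subcomplex by placing each edge in the region that holds its factor.

Write $K[S]$ for the faces with all their vertices in $S$, and $K-S$ for $K[V\setminus S]$. Chains have coefficients in $\mathbb F_2$. A 1-cycle is *null* in a complex if it is a boundary there.

DEFINITION 4. *A <u>collapse step</u> deletes an edge that lies in exactly one maximal face, together with all faces containing that edge. A complex is <u>2-Leray</u> if $H_j(K[S])=0$ for all $S$ and all $j\ge2$.*

A *chordal complex* is the clique complex of a chordal graph. Its induced subcomplexes have no homology in positive degrees. It also collapses onto any chordal complex that it contains on the same vertices. Indeed, one can pass between nested chordal graphs by deleting single edges while staying chordal [13]. Each deleted edge lies in one maximal clique, since otherwise its deletion would create an induced 4-cycle.

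LEMMA 1. *Let $K'$ arise from $K$ by gluing a simplex along a chordal complex on the vertices of that simplex. For every $S$, the map $H_j(K[S])\to H_j(K'[S])$ is injective for $j=1$ and bijective for $j\ge2$.*

*Proof.* Apply Mayer–Vietoris. The restrictions to $S$ of the simplex and of the chordal complex have no homology in positive degrees. □

Undoing a collapse step is such a gluing. Hence a complex that collapses onto a forest is 2-Leray.

For a complex $K\supseteq G$, let $\mathcal R(K)$ be the SRG with a complete region for each nonempty face, linked to all its proper subfaces. When faces are determined by their vertex sets, this is the Kikuchi approximation whose clusters are the maximal faces.

THEOREM 2. *If an SRG is tree exact for $T$, its complex collapses onto $T$. Conversely, suppose that $K$ collapses onto a spanning forest $T$ of $G$. Then $\mathcal R(K)$, without the factors off $T$, reduces to the Bethe region graph of $T$.*

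*Proof.* The first five operators preserve the identifications in Definition 3 and the edge carrying each factor. A Split with $A$ or $B$ empty also leaves $K$ unchanged. Any other Split acts on an outer region and deletes the faces meeting both $A$ and $B$. These faces belong to no other region and carry no factor. The Split is therefore a collapse of one simplex onto a chordal complex. This proves the first claim.

For the converse, consider a step that deletes the edge $uv$ of the maximal face $R$. Drop the proper subfaces of $R$ containing $uv$, largest first. Shrink $R$ to the cliques $R-u$ and $R-v$. Split it into copies of $R-u$, $R-v$ and, if it is nonempty, $R-u-v$.

Now unite each copy with its original, starting with the smallest. First delete the redundant links out of the copy. If the original has no other parent, Drop it. Otherwise move the factors of the copy to another outer parent of the original, and Merge. The result is $\mathcal R$ of the collapsed complex. □

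## 4 Punctures and Deadlocks

We now identify faces that a collapse cannot remove.

An *up-set* $U$ is a set of nonempty faces closed under passing to larger faces. Let $|U|$ be the part of the barycentric subdivision spanned by $U$. Let $U_S$ consist of the faces that meet $S$. Restricting each face to $S$ is a deformation retraction of $|U_S|$ onto $K[S]$.

LEMMA 2. *Let $K$ be 2-Leray. There are an augmented chain complex $Y_2\to Y_1\to Y_0$, with generators labelled by faces, and an augmentation-preserving chain map $\phi$ from the subdivision of $K$ to $Y$, with the following properties.*

*(i) The boundary of a generator involves only strictly larger labels. So the generators labelled in an up-set $U$ span a subcomplex $Y(U)$.*

*(ii) For every up-set $U$, $\phi$ maps the chains of $|U|$ into $Y(U)$ and induces an isomorphism in homology.*

*(iii) The map $Y_2\to Y_1$ is injective.*

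*Proof.* Process the faces in decreasing order of size. At $\sigma$, choose a basis of the reduced homology of $Y(\{\tau>\sigma\})$, including degree $-1$. For each basis class, add a generator labelled $\sigma$ whose boundary represents that class. Then (i) holds, and $Y(\{\tau\ge\sigma\})$ is acyclic.

Acyclicity lets us define $\phi$, by induction on degree, so that the flag $\sigma_0<\dots<\sigma_j$ is sent into $Y(\{\tau\ge\sigma_0\})$. If $\sigma$ is minimal in $U$, then $U$ is the union of $U\setminus\{\sigma\}$ and $\{\tau\ge\sigma\}$, whose intersection is $\{\tau>\sigma\}$. Mayer–Vietoris and induction on the size of $U$ give (ii).

Suppose that the top degree of $Y$ is $j\ge3$. Take a generator of that degree, with label $\sigma$, and put $S=V\setminus V(\sigma)$. By (i) it represents a nonzero class in $H_j(Y/Y(U_S))$. In the long exact sequence this group lies between $H_j(K)$ and $H_{j-1}(K[S])$, which both vanish. This is a contradiction. Finally, (iii) follows from $H_2(K)=0$. □

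Fix such a pair $(Y,\phi)$ for each 2-Leray complex. A null 1-cycle $z$ then has a unique filling $F(z)\in Y_2$ with $\partial F(z)=\phi(z)$. The map $F$ is linear.

DEFINITION 5. *The <u>punctures</u> of $z$ are the labels occurring in $F(z)$. A puncture is <u>minimal</u> if no puncture of $z$ has a vertex set strictly contained in its own.*

For example, take the face basis of a triangulated disc. The punctures of a simple cycle that avoid the cycle are the vertices it encloses.

LEMMA 3. *Let $z$ be a null cycle of a 2-Leray complex $K$.*

*(i) For $S\supseteq V(z)$, the cycle $z$ is null in $K[S]$ iff every puncture of $z$ meets $S$.*

*(ii) Suppose that $z$ is null in a 2-Leray subcomplex $L$. Then every puncture of $z$ in $K$ that avoids $V(z)$ contains a puncture of $z$ in $L$.*

*Proof.* Let $U\supseteq U_{V(z)}$ be an up-set. By Lemma 2, $z$ is null in $|U|$ iff $F(z)\in Y(U)$. Taking $U=U_S$ gives (i).

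For (ii), let $U$ be the up-set of $K$ generated by $U_{V(z)}$ and the punctures in $L$. Then $z$ is null in $|U\cap L|$, hence in $|U|$. So $U$ contains all the punctures in $K$. □

THEOREM 3. *Let $K\supseteq G$ be 2-Leray. Let $P_1,P_2$ be paths of $G$, and let $f_1\ne f_2$ be edges of $K$, such that*

$$z_1=P_1+f_2,\qquad z_2=P_2+f_1$$

*are null cycles. Suppose that each $f_i$ lies in a minimal puncture $\sigma_i$ of $z_i$ that avoids $V(z_i)$. Then $K$ does not collapse onto any spanning tree containing $P_1\cup P_2$.*

*Proof.* Suppose that it does, and let $L$ be a stage of the collapse that contains $z_i$. By Lemma 1, $L$ is 2-Leray and $z_i$ is null in $L$. By Lemma 3, $\sigma_i$ contains a puncture $\tau$ of $z_i$ in $L$, and $z_i$ is not null in $L-V(\tau)$. By Lemma 1 it is not null in $K-V(\tau)$ either. So some puncture of $z_i$ in $K$ has all its vertices in $V(\tau)$. Minimality forces $\tau=\sigma_i$, and hence $f_i\in L$.

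The paths are never removed. Therefore every stage that contains one of $f_1,f_2$ contains both. A step removes only one edge, so both survive to the end. Then $z_1$ is a cycle in a tree, so it is zero. But the zero cycle has no punctures. □

## 5 Planar and Locally Chordal Constructions

We give two families of complexes that collapse onto every spanning tree. By Theorem 2, each yields a TR SRG $\mathcal R(K)$.

THEOREM 4. *If every vertex link of $K\supseteq G$ is a chordal complex, then $K$ collapses onto every spanning tree of $G$.*

*Proof.* Let $v$ be a leaf of the tree, with tree edge $vw$. The link of $v$ has a perfect elimination order ending at $w$. Deleting the other edges at $v$ in this order is a sequence of collapse steps. The complex $K-v$ again has chordal links, so we may continue by induction. □

Now let $G$ be a 2-connected plane graph. Its *cells* are its vertices, edges and bounded faces, the last being called 2-cells. A partition of $V$ into clusters is *tame* if:

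- each cluster is connected;
- no cycle within a cluster encloses a vertex of another cluster;
- the vertices of a cluster on any 2-cell are consecutive.

For each cell $c$, take a simplex on the union $U(c)$ of the clusters meeting $c$. Glue these simplices along the incidences of the cells, as in Definition 3. We call the result the *clustered face complex*. Singleton clusters give the planar construction of [4].

THEOREM 5. *The clustered face complex of a tame partition collapses onto every spanning tree $T$.*

*Proof.* The edges off $T$ form a spanning tree of the dual graph. So we can shrink the disc to $T$ by repeatedly removing an off-tree edge $e$ that lies in only one remaining 2-cell $p$, together with $p$. The remaining cell complex $X$ is always simply connected.

Call the components of the clusters in $X$ its *parts*. Define $K(X)$ as above, with parts in place of clusters. The complex $K(T)$ is chordal and so collapses onto $T$. It remains to show that $K(X)$ collapses onto $K(X')$, where $X'=X-e-p$.

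*Case 1: $p$ lies within a part.* The parts and the complex do not change.

*Case 2: $e$ joins two parts.* The other edges of $p$ form a path that visits each part of $p$ once. So $K(X)$ is $K(X')$ with the simplex $U(p)$ glued along a chordal complex. Collapse that simplex.

*Case 3: $e$ lies within a part $A$, and $p$ does not.* A cycle of $A$ through $e$ would enclose $p$, and with it a vertex of another cluster. Hence removing $e$ cuts $A$ into two parts $A_1$ and $A_2$.

Call a cell *bordering* if it meets both $A$ and another part. A bordering 2-cell contains exactly two bordering edges. So under incidence the bordering cells form paths and rings.

A ring would give a closed curve in $X$ separating $A$ from the far ends of the ring's edges. The part $A$ cannot lie inside this curve, because $X$ is simply connected and $e$ lies in only one 2-cell. It cannot lie outside, because a cycle of $A$ would then enclose those far ends. So there are only paths. The link $\Lambda$ of the face $A$ is glued from the simplices $U(c)\setminus A$, with these paths as junction trees.

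Every bordering cell other than $p$ meets just one of $A_1,A_2$, which we call its side. Along a path, the side changes only at $p$.

Take each $v\in A_1$ in turn. Delete the edges from $v$ to those vertices of $\Lambda$ that occur only in cells of side 2. Do this along each path from an end, moving towards $p$ if the path contains it, and treat each vertex at the last cell containing it. The edge being deleted then lies in a single maximal face. That face is the simplex of the current cell, less the vertices already separated from an end of the edge. Do the same for $A_2$ and side 1.

What remains is $K(X')$ with $U(p)$ glued along the simplices of the path $p-e$. This path visits each of its new parts once, so we finish as in Case 2. □

## 6 TR SRGs on Non-Planar Lattices

In this section $G$ is a lattice from Theorem 1(b), and $K$ is the complex of a TR SRG of width at most $k$. A *plaquette* is a unit square of $G$. We show that the SRG must ignore many plaquettes.

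### 6.1 Missed Plaquettes

Given $E'\subseteq E$, repeatedly add the third edge of any triangle of $K$ two of whose edges are present. Let $\langle E'\rangle$ be the subcomplex, on the vertices of $E'$, of the faces all of whose edges are obtained. It has three useful properties.

1. Each of its edges is homologous within $\langle E'\rangle$ to a path in $E'$.
2. It partitions each face of $K$ into *classes*, two vertices being in the same class iff their edge lies in $\langle E'\rangle$.
3. It is 2-Leray. Indeed, by property 2 each collapse step of $K$ either leaves it unchanged or is a collapse step of it.

DEFINITION 6. *A plaquette $Q$ is <u>captured</u> if $e\in\langle Q-e\rangle$ for some edge $e$ of $Q$. Otherwise it is <u>missed</u>.*

A captured plaquette is null in $\langle E'\rangle[V(Q)]$ for every $E'\supseteq Q$.

LEMMA 4. *If there are $M$ vertex-disjoint missed plaquettes, then some zero-field Ising model has $\log\tilde Z-\log Z\ge\frac12M\tanh^6\beta$.*

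*Proof.* Remove an edge $e_j$ from each of these plaquettes, and let $\pi$ be the union of the remaining paths. Extend $\pi$ to a spanning tree $T$. Take spins $\pm1$, with $\theta_{uv}=\beta x_ux_v$ on $\pi$ and all other terms zero. Let $Z_\pi$ be the partition function.

Start from the exact marginals on $T$ and run the reduction backwards. Undo each Split by setting $b_{ABW}=b_{AW}b_{BW}/b_W$. This preserves $\Phi$, so we obtain consistent beliefs with $\Phi(b)=\log Z_\pi$.

By induction, the belief on each face is a product over its $\langle\pi\rangle$-classes. The paths are vertex-disjoint and the plaquettes are missed, so $e_j\notin\langle\pi\rangle$. The ends of $e_j$ are therefore independent and uniform under $b$.

Put $t=\tanh\beta$, and add the term $-Jx_ux_v$ on each $e_j$, where $\tanh J=t^3$. The value $\Phi(b)$ does not change, so $\tilde Z\ge Z_\pi$. On the other hand,

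$$Z=Z_\pi(\cosh J-t^3\sinh J)^M=Z_\pi(1-t^6)^{M/2}.$$

The claim follows from $-\log(1-t^6)\ge t^6$. □

### 6.2 Blocked Rectangles

We next find a small set of vertices whose removal makes many large cycles non-null.

Let $\Omega$ be a set of vertices of a complex $L$, joined by paths $\gamma_{ab}=\gamma_{ba}$, with $\gamma_{aa}$ trivial. A triple in $\Omega^3$ is *clear of* $S$ if its three paths avoid $S$ and their sum is null in $L-S$.

LEMMA 5. *If $L$ is connected and 2-Leray, then for some face $\sigma$ at least a fraction $7^{-3}$ of the triples are not clear of $V(\sigma)$.*

*Proof.* Suppose not, and let $S$ be empty or the vertex set of a face. Call a pair $(a,b)$ *good* if $(a,b,c)$ is clear of $S$ for at least $6/7$ of all $c$. Call a point $a$ *good* if $(a,b)$ is good for at least $6/7$ of all $b$. By Markov's inequality, more than $6/7$ of the points are good.

Let $\Gamma_S$ be the graph of good pairs of good points. It shrinks as $S$ grows, and $\gamma$ maps it into $L-S$. It is connected, since a random point fails to be a common neighbour of two good points with probability at most $3/7$.

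Every cycle of $\Gamma_S$ maps to a null cycle of $L-S$. To see this, take a walk $a_0a_1a_2a_3$. With probability at least $1/7$, a random $c$ is good, forms good pairs with $a_0$ and $a_3$, and makes all three triples $(a_i,a_{i+1},c)$ clear. The image of the walk is then homologous to that of $a_0ca_3$. Repeating this shortens any closed walk to length at most 2, where its image is zero.

Take $(Y,\phi)$ from Lemma 2. We define a chain map $\psi$ from $Y$ to the chains of $L$. Consider a generator $y$ whose label has vertex set $S$.

- In degree 0, send $y$ to a point of $\Gamma_S$.
- In degree 1, Lemma 2(i) shows that $\partial y$ has been sent to an even number of points of $\Gamma_S$. Join them by a 1-chain of $\Gamma_S$ and take its image.
- In degree 2, $\partial y$ has been sent to the image of a cycle of $\Gamma_S$. Fill it in $L-S$.

In each case $\phi\psi(y)\in Y(U_{V\setminus S})$, which does not involve $y$. So $\phi\psi$ has trace 0 in every degree.

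However, $\phi\psi$ is the identity on $H_0=\mathbb F_2$. It is zero on $H_1$, because $\psi$ sends cycles to images of cycles of $\Gamma_\emptyset$. Since $H_2=0$, this contradicts the Hopf trace formula. □

A *box* is a translate of $[h]^d$, lying in layer 0 in the case of the bilayer. Given two axes, a *random rectangle* in a box is obtained by choosing two values on each of these axes and one on every other axis, all independently and uniformly. A rectangle is *blocked* by $W$ if its boundary cycle avoids $W$ and is not null in $K-W$.

LEMMA 6. *There is $\rho=\rho(d)>0$ such that the following holds whenever $k\le\rho h^{d-1}$. Every box $B$ has a pair of axes and a set $W_B\subseteq V$, with $|W_B|\le k$, that blocks a random rectangle with probability at least $\rho$.*

*Proof.* Replace the simplex of each outer region by the chordal complex from Definition 1. This gives a subcomplex $L\supseteq G$ whose faces have at most $k$ vertices. By Lemma 1, $L$ is 2-Leray, and a cycle that is not null in $L-W$ is not null in $K-W$.

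Apply Lemma 5 with $\Omega=B$ and with paths that correct the coordinates one after another. Put $W_B=V(\sigma)$.

The coordinates of a triple span a coarse grid containing its three paths. This grid lies on at most $d3^{d-1}$ axis-parallel lines. For a random triple, each line meets $W_B$ with probability at most $kh^{1-d}$.

If all the lines avoid $W_B$ and the triple is not clear, then some rectangle of the coarse grid is blocked, because these rectangles generate its cycles. There are $\binom d23^d$ ways to form such a rectangle from the triple, and each gives a random rectangle. For small $\rho$, one of them is blocked with probability at least

$$\frac{7^{-3}-d3^{d-1}\rho}{\binom d23^d}\ge\rho. \qquad\square$$

### 6.3 Creating a Deadlock

THEOREM 6. *There are $c,C>0$, depending only on $d$, such that for $n\ge Ck^2$ at least $cNk^{-2/(d-1)}$ plaquettes are missed.*

*Proof.* Let $h=\lceil(k/\delta)^{1/(d-1)}\rceil$, where $\delta=\delta(d)$ is small. Tile by boxes a subgrid whose side is a multiple of $h^2$ and at least $n/2$. One pair of axes, say $(x,y)$, serves in Lemma 6 for at least a fraction $1/\binom d2$ of the boxes.

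Group the boxes into *rods* of $h$ consecutive boxes along $x$. Call a third lattice direction *up*. In the bilayer, a rod includes the layer above it.

Suppose that a rod contains at most $\delta h^{d-1}$ missed plaquettes on average. We derive a contradiction. This proves the theorem, since there are $\Omega(N/h^{d+1})$ rods.

*Step 1: two clean rectangles.* Choose independently a uniform rod, two uniform boxes $B_1,B_2$ in it, and a random rectangle in a reference box. Let $C_i$ be the boundary of its translate in $B_i$, and put $W_i=W_{B_i}$.

Given the rod and the rectangle, the two events "$W_i$ blocks $C_i$" are independent and equally likely. By Cauchy–Schwarz, both occur with probability at least $\rho'=(\rho/\binom d2)^2$.

Let $[y_0,y_1]$ be the $y$-range of the rectangles. The *slab* $\Sigma_i$ consists of the filled rectangle bounded by $C_i$ and its copy one step up. The *beam* $\Pi_1$ runs along the whole rod, in the same two planes, with $y\in\{y_0,y_0+1\}$. The beam $\Pi_2$ does the same with $y\in\{y_1-1,y_1\}$. We ask for three further conditions.

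1. The boxes differ, the rectangle has sides of length at least 3, and it avoids the boundary of its box.
2. $\Sigma_2\cup\Pi_1$ avoids $W_1$, and $\Sigma_1\cup\Pi_2$ avoids $W_2$.
3. All plaquettes in the slabs and beams are captured.

Condition 1 fails with probability $O(1/h)$. Given the rod and $B_1$, a fixed vertex lies in $\Sigma_2$ with probability at most $2h^{1-d}$, and in $\Pi_1$ with probability at most $8h^{1-d}$. The same holds with the indices exchanged. So conditions 2 and 3 each fail with probability at most $20\delta$.

For small $\delta$ these failure probabilities sum to less than $\rho'$. Fix an outcome in which both rectangles are blocked and all three conditions hold.

*Step 2: the edges $f_i$.* Let $A_i$ be the interior of the rectangle bounded by $C_i$, and let $A_i'$ be the upper plane of $\Sigma_i$. Let $L_i=\langle E_i\rangle$, where $E_i$ is the set of lattice edges in $\Sigma_i$.

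The cycle $C_i$ bounds both the floor of the slab and the surface formed by its walls and ceiling. So it is null in $L_i[V(C_i)\cup A_i]$ and in $L_i[V(C_i)\cup A_i']$.

Since $W_i$ blocks $C_i$, Lemma 3(i) gives a minimal puncture $\sigma_i$ of $C_i$ with $V(\sigma_i)\subseteq W_i$. By Lemma 3(ii), it contains a puncture of $C_i$ in $L_i$. That puncture avoids $V(C_i)$, so by Lemma 3(i) it meets both $A_i$ and $A_i'$. Thus $\sigma_i$ contains an edge $f_i\in L_i$ from $A_i$ to $A_i'$.

*Step 3: the paths $P_i$.* The graph $G[A_2\cup A_2']$ is 2-connected. Take the two vertices of $A_2'$ with $y\in\{y_0,y_0+1\}$ on the side facing $\Sigma_1$. By Menger's theorem, the graph contains two disjoint paths from the ends of $f_2$ to these vertices.

Continue both paths one step towards $\Sigma_1$, then one step down, and then straight on to $C_1$. They arrive at adjacent vertices of $C_1$. Join them the long way round $C_1$, and call the resulting path $P_1$.

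Construct $P_2$ in the same way from $f_1$ to $C_2$, using the beam $\Pi_2$. The paths $P_1$ and $P_2$ are vertex-disjoint, so some spanning tree contains both.

*Step 4: the deadlock.* Put $z_1=P_1+f_2$. Within $K[\Sigma_2]$, the edge $f_2$ is homologous to a lattice path. Hence $z_1+C_1$ is homologous to a lattice cycle in $\Sigma_2\cup\Pi_1$. A union of two intersecting cuboids is simply connected, so this cycle is a sum of their plaquettes.

By conditions 2 and 3, $z_1+C_1$ is null in $K-W_1$. By Lemma 3(i) and the linearity of $F$, the cycles $z_1$ and $C_1$ have the same punctures inside $W_1$. So $\sigma_1$ is a minimal puncture of $z_1$, and it avoids $V(z_1)$.

The same argument applies to $z_2=P_2+f_1$. Theorem 3 now contradicts Theorem 2. □

Each plaquette meets a bounded number of others, so a constant fraction of the missed plaquettes are vertex-disjoint. Lemma 4 then gives the lower bound in Theorem 1(b).

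## 7 Accuracy of the Constructions

Distances in this section are in the maximum norm, and constants depend on $d,q,\beta$.

We use Dobrushin's comparison theorem [5, Ch. 8] in the following form. Suppose that $\alpha=\Delta\tanh\beta<1$, and consider the model on any subgraph, with any variables clamped. If the model is altered only at distance at least $s$ from a vertex, then the joint law of that vertex and its neighbours changes by $O(\alpha^s)$ in total variation.

LEMMA 7. *Let $G$ be a lattice from Theorem 1, with weak interactions, and let $D\subseteq V$. Let $\Gamma$ be a graph on $V\setminus D$, of maximum degree $m$, in which every set of diameter at most $r$ is a clique, where $r\ge4$. Suppose that its vertices can be ordered so that the earlier neighbours of each vertex induce a chordal graph. Let $K$ be the clique complex of $\Gamma$, together with the edges of $G$ that touch $D$. Then $\mathcal R(K)$ has error $O(|D|/N+me^{-cr})$.*

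*Proof.* Each edge touching $D$ adds to $\Phi$ an energy of size at most $\beta$, minus a mutual information that can be made zero. Deleting these edges changes $\log Z$ and $\log\tilde Z$ by $O(|D|)$. So we may work on $G-D$, with its vertices numbered in the given order.

Put $s=\lfloor r/4\rfloor$, and let $N_i$ be the set of earlier vertices within distance $2s$ of $i$. Root a junction tree of the earlier neighbours of $i$ at a clique $B_0\supseteq N_i$. Let $B_j$ be the other cliques, of which there are at most $m$, and let $S_j$ be their separators towards the root.

By Möbius inversion, the entropy term of $\Phi$ is $\sum_\sigma\sum_{\tau\le\sigma}(-1)^{|\sigma|-|\tau|}H(b_\tau)$. By inclusion–exclusion along the junction tree, the faces whose last vertex is $i$ contribute

$$H(i\mid B_0)-\sum_{j\ge1}I(i;B_j\mid S_j).\tag{1}$$

*Lower bound on $\tilde Z$.* Insert the true marginals. The first term of (1) is at least $H(i\mid1,\dots,i-1)$. Each set $B_j\setminus S_j$ avoids $B_0$, so it lies at distance more than $2s$ from $i$. By the comparison theorem and the continuity of entropy, each mutual information is $O(e^{-cr})$. Hence $\log\tilde Z\ge\log Z-O(Nme^{-cr})$.

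*Upper bound on $\tilde Z$.* For any consistent beliefs, (1) is at most $H(i\mid N_i)$. Let $\Theta_w=\theta_w+\sum_{u<w}\theta_{uw}$. For $0\le i<w$ define

$$g_{i,w}(x_{\le i})=\log\mathbb E\Big[\sum_{x_w}e^{\Theta_w}\ \Big|\ x_{\le i}\Big],$$

where the expectation is in the model induced on $\{1,\dots,w-1\}$. Each $g_{i,w}$ is the logarithm of a ratio of successive partition functions. Therefore $\log Z=\sum_wg_{0,w}$ and

$$\log p(x_i\mid x_{<i})=\Theta_i-g_{i-1,i}+\sum_{w>i}(g_{i,w}-g_{i-1,w}).\tag{2}$$

Define $\hat g_{i,w}$ in the same way, keeping only the vertices within distance $s$ of $w$. Let $\ell_i$ be the right side of (2) with $\hat g$ in place of $g$. Its terms vanish when $w$ is farther than $s$ from $i$, so $\ell_i$ depends only on $x_i$ and $x_{N_i}$.

The comparison theorem gives $|g_{i,w}-\hat g_{i,w}|=O(\alpha^s)$ and $|g_{i,w}-g_{i-1,w}|=O(\alpha^{\operatorname{dist}(i,w)})$. Hence $\ell_i=\log p(x_i\mid x_{<i})+O(e^{-cr})$. Gibbs' inequality now yields

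$$H_b(i\mid N_i)\le-\mathbb E_b\ell_i+O(e^{-cr}).$$

Each $\hat g_{i,w}$ is a function on a face of $K$, so its expectation under $b$ is unambiguous. The sum over $i$ therefore telescopes:

$$\sum_i\mathbb E_b\ell_i=\mathbb E_b\theta-\sum_w\hat g_{0,w}.$$

Thus $\Phi(b)\le\log Z+O(Ne^{-cr})$. □

*Proof of the upper bounds in Theorem 1.* For bounded $k$ the Bethe region graph suffices, so let $k$ be large. Cut each long axis into intervals of between $h$ and $2h$ points. This divides $G$ into *blocks*, which in the bilayer contain both layers.

*Parts (a) and (c).* Let $D=\emptyset$ and $r=h$. Join two vertices in $\Gamma$ when they lie in a common $2\times2$ array of blocks. Order the vertices block by block, taking the blocks row by row.

The earlier neighbours of a vertex lie in its own block and in four others. Those four form a triangle with a pendant edge, and the vertex's own block is adjacent to all of them. So the earlier neighbours induce a chordal graph.

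The width is at most $32h^2$ and $m=O(h^2)$. With $h=\lfloor\sqrt{k/32}\rfloor$, Lemma 7 gives error $O(e^{-c\sqrt k})$.

On the square grid, $K$ is the clustered face complex of the blocks, so $\mathcal R(K)$ is TR by Theorems 5 and 2.

On the bilayer, take the vertices in reverse order. Delete the edges at each vertex in a perfect elimination order of its link. This collapses $K$ onto its vertices. By Theorem 2, the factorless SRG reduces to single-variable regions, so it is non-singular [18].

*Part (b).* Take $h>4r$, and let $\mathcal Q(v)$ be the set of blocks within distance $r$ of $v$. Let $D$ consist of the vertices with $|\mathcal Q(v)|>2$. Then $|D|=O(Nr^2/h^2)$.

Call $v$ a *collar vertex* if $|\mathcal Q(v)|=2$. In that case its two blocks share a wall. Join $u,v\notin D$ in $\Gamma$ when both of the following hold:

- $\mathcal Q(u)$ meets $\mathcal Q(v)$;
- one of $u,v$ is a collar vertex, or their first coordinates differ by at most $r$.

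Sets of diameter at most $r$ are then cliques.

For a block $B$, put $B^+=\{v\notin D:B\in\mathcal Q(v)\}$. The graph $\Gamma[B^+]$ is the join of a clique and an interval graph, so it is chordal. Its cliques have size $O(rh^{d-1})$. No three blocks pairwise share walls, so every clique of $\Gamma$ lies in some $B^+$.

For the same reason, when $B_1$ and $B_2$ share a wall, $\Gamma[B_1^+\cup B_2^+]$ consists of two chordal graphs glued along a clique. Every neighbourhood in $\Gamma$ is therefore chordal. The edges touching $D$ add only isolated points to the links. So Theorems 4 and 2 show that $\mathcal R(K)$ is TR, and Lemma 7 applies with any order and $m=O(h^d)$.

Take $r$ to be a large multiple of $\log k$, and $h$ a small multiple of $(k/r)^{1/(d-1)}$. The width is at most $k$, and the error is

$$O(r^2/h^2)=O\big(k^{-2/(d-1)}\log^4k\big).$$

Finally, arrange the maximal cliques of each $\Gamma[B^+]$ in a junction path. Connect the paths of neighbouring blocks by one separator $B_1^+\cap B_2^+$, and attach the edges touching $D$ through single variables. This is a join graph in which the clusters containing any face of $K$ form a tree. Its free energy is therefore that of $\mathcal R(K)$. □

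## 8 Conclusion

On planar graphs, tree robustness extends from loops to large regions. On the square grid with weak interactions it is compatible with an error that decays faster than any power of the width. Adding a second layer makes the optimal error polynomial, at the rate that join graphs reach, and the same is true in every higher dimension. On the bilayer, non-singular region graphs are far more accurate than any TR region graph of the same large width.

The results have limits. They use the definition of TR by reductions in [4], and they assume complete inner regions. They concern the optimum of the free energy and say nothing about the convergence of message passing. The upper bounds need weak interactions, and a logarithmic gap remains in Theorem 1(b). Theorem 3 holds on every graph, and it would be interesting to know whether it leads to a description of all graph classes on which TR permits fast decay.
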